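# A Sharp Temperature Threshold for Control Barrier Function Approaches to Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the temperatures at which controllers based on Control Lyapunov Functions (CLFs) and Control Barrier Functions (CBFs) can be guaranteed to solve the maximum entropy relaxation of capacitated facility location quickly. The cost is squared Euclidean, $\beta$ is the inverse temperature, and $\Delta$ is the diameter of the demand set. If $\beta\Delta^2\le2$, the controller of Bayati, Tiwari and Salapaka, warm-started and with a large enough slack penalty, approaches the global minimum in a trajectory time independent of the problem size. If $\beta\Delta^2>2$, we construct instances with $M$ facilities on which every controller that decreases the free energy and obeys the barrier inequalities, with fixed gains, needs time $2^{\Omega(M)}$ to reach constant accuracy. This holds for every annealing schedule leading from the high-temperature optimum to $\beta$, even with unbounded control effort, and although every Karush–Kuhn–Tucker point is nearly optimal. The instances have only two demand locations. They are tuned to $\beta$, and their weights and consumption coefficients span an exponential range.

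*Keywords:* Resource Allocation, Control Barrier Functions, Deterministic Annealing, Lower Bounds.

## I. Introduction

Many allocation tasks in logistics, computing and communication are facility location problems (FLPs). One places $M$ facilities and assigns $N$ demand points to them, keeping the load of each facility within prescribed limits. Deterministic Annealing (DA) [2] approaches such problems through the Maximum Entropy Principle (MEP). It softens the assignments into probabilities and minimizes a free energy at increasing values of $\beta$. Capacity constraints have been added to DA as equalities [3] and through penalties [4].

Bayati, Tiwari and Salapaka [1] treat each capacitated subproblem as a control problem, in the spirit of the safe gradient flow [5]. The free energy serves as a CLF and the constraints serve as CBFs. They give an asymptotic convergence theorem for Karush–Kuhn–Tucker (KKT) points, and they report running times that grow slowly with the problem size. They give no rate. It is natural to ask whether one can be proved, perhaps for a better controller or a finer schedule.

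This article shows that the worst-case answer changes exactly at $\beta\Delta^2=2$.

- For $\beta\Delta^2\le2$, the KKT point is unique. The controller of [1] reduces the optimality gap exponentially, at a size-independent rate, down to a floor that vanishes as its slack penalty grows (Theorem 1).
- For each $\beta\Delta^2>2$, there are instances on which any feasible descent, annealed from high temperature to $\beta$, stays on a plateau a constant above the minimum. It can leave only after handing one demand point back and forth $2^{\Omega(M)}$ times. The barrier inequality charges a fixed time for each handover (Theorem 2).
- For each rational $\beta\Delta^2>2$, approximating the minimum free energy within some additive constant is NP-hard (Theorem 3).

The value $2/\Delta^2$ is Rose's critical value of $\beta$ for two equal masses at distance $\Delta$ [2]. Our contribution is that capacity constraints turn this first instability into an exponential obstruction, with an exponent that does not shrink near the threshold.

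Exponential bounds are known for particular clustering algorithms, such as Lloyd's method [6]. Bounds for all paths in a winding region are known for log-barrier methods [9] and, closest to ours, for Nesterov's Chebyshev–Rosenbrock function [7]. For that function, Jarre [8] showed that polygonal descent paths from the standard starting point need exponentially many segments. We borrow from [7], [8] the idea of a valley that follows an iterated folding map. We also use products of nonnegative variables to encode piecewise linear maps, as Fearnley, Goldberg, Hollender and Savani [10] do for quadratic programs. Those works are free to design the objective. Here it is the prescribed free energy, arbitrarily close to its critical temperature, and the initial condition is dictated by annealing.

## II. Problem Formulation

Demand point $i$ has location $x_i\in\mathbb R^d$ and weight $p_i>0$, with $\sum_ip_i=1$. Locations may repeat, and $\Delta=\max\|x_i-x_{i'}\|>0$. A *plan* is a nonnegative array $P=\{p_{j|i}\}$ with $\sum_jp_{j|i}=1$ for all $i$. Put

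$$
\mathcal D(P,y)=\sum_{i,j}p_ip_{j|i}\|x_i-y_j\|^2,\qquad
\mathcal H(P)=-\sum_{i,j}p_ip_{j|i}\log p_{j|i}.
$$

The problem $\mathrm P_{\rm constr}(\beta)$ of [1] is

$$
\min_{P,y}\ \mathcal F^\beta:=\mathcal D-\frac1\beta\mathcal H
\quad\text{s.t.}\quad
L_j\le\sum_ip_ip_{j|i}c_{ij}\le C_j\quad\forall j. \tag{1}
$$

Let $\mathcal P$ be the polytope of feasible plans and $\mathcal F^*$ the optimal value.

**Assumption 1.** All $c_{ij}$ and $L_j$ are positive, and some plan with positive entries satisfies all capacity inequalities strictly.

Write $m_j(P)=\sum_ip_ip_{j|i}$ and $\bar y_j(P)=\sum_ip_ip_{j|i}x_i/m_j(P)$. On $\mathcal P$ we have $m_j\ge\underline m:=\min L_j/\max c_{ij}$, and

$$
\mathcal D(P,y)=\mathcal D(P,\bar y(P))+\sum_jm_j(P)\|y_j-\bar y_j(P)\|^2. \tag{2}
$$

The constraints are linear and $\mathcal F^\beta$ is convex in $P$. Hence $(P,y)$ is a KKT point exactly when $y=\bar y(P)$ and $P$ minimizes $\mathcal F^\beta(\cdot,y)$ on $\mathcal P$. Such a plan is positive, because $t\log t$ has slope $-\infty$ at zero.

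The barriers of [1] are the upper and lower capacity slacks and the functions $\xi(p_{j|i})=p_{j|i}(1-p_{j|i})$. Each barrier $\psi$ has a gain $\alpha_\psi>0$. An absolutely continuous feasible path is *safe* if

$$
\dot\psi\ge-\alpha_\psi\psi\quad\text{almost everywhere, for every barrier }\psi. \tag{3}
$$

The controller of [1] sets $(\dot P,\dot y)=(v,u)$ by solving

$$
\min_{v,u,s}\ \|v\|^2+\|u\|^2+qs^2
\quad\text{s.t.}\quad
\dot{\mathcal F}^\beta\le-\mu\tilde{\mathcal F}+s,\quad \sum_jv_{ij}=0\ \ \forall i,\quad (3). \tag{4}
$$

Here $q,\mu>0$ and $\tilde{\mathcal F}=\mathcal F^\beta+\beta^{-1}\log M\ge0$. Our lower bound concerns a much larger class of paths.

**Definition 1.** An *annealed descent to $\beta$* is a continuous feasible path $(P(t),y(t))$, together with times $0=t_0\le\dots\le t_J=T$ and parameters $0<\beta_1\le\dots\le\beta_J=\beta$, such that $\mathcal F^{\beta_l}$ is nonincreasing on $[t_{l-1},t_l]$. It has an *$\varepsilon$-warm start* if its initial point solves $\mathrm P_{\rm constr}(\beta_0)$ within additive error $\varepsilon$, for some $0<\beta_0\le\min\{\beta_1,2/\Delta^2\}$.

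The path and the schedule may be chosen with full knowledge of the instance. Intermediate stages need not converge.

**Definition 2.** A path makes $r$ *handovers* if there are a demand point $i$, facilities $j\ne j'$, and $r+1$ increasing times at which $p_{j|i}>0.9$ and $p_{j'|i}>0.9$ hold alternately.

## III. The MEP Relaxation at High Temperature

### A. The Annealing Process

Let $\hat P$ maximize $\mathcal H$ on $\mathcal P$, and let $\hat y=\bar y(\hat P)$.

**Lemma 1.** Along an annealed descent to $\beta$ with an $\varepsilon$-warm start,
$$
\mathcal F^\beta(P(t),y(t))\le\mathcal F^\beta(\hat P,\hat y)+\varepsilon\le\mathcal F^*+\Delta^2+\varepsilon .
$$

*Proof.* The function $\Phi_{\beta'}=\mathcal D+(\mathcal H(\hat P)-\mathcal H)/\beta'$ differs from $\mathcal F^{\beta'}$ by a constant, and it is nonincreasing in $\beta'$ at each feasible point. Initially $\Phi_{\beta_0}\le\mathcal D(\hat P,\hat y)+\varepsilon$. Both descending and increasing the parameter preserve this bound, so it holds for $\Phi_\beta$ at all times. This is the first inequality. The second follows from $\Phi_\beta\ge0$ and $\mathcal D(\hat P,\hat y)\le\Delta^2$. ∎

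### B. Size-Independent Convergence

**Theorem 1.** Suppose Assumption 1 holds and $\beta\Delta^2\le2$. Fix a feasible initial point with a positive plan and optimality gap $E_0$. Let $\alpha_0$ be the smallest of $\mu$ and the barrier gains.

1. Problem (1) has a unique KKT point $(P^*,y^*)$, which is its global minimizer.
2. Some safe path has nonincreasing free energy and satisfies $\mathcal F^\beta(t)-\mathcal F^*\le e^{-\alpha_0t}E_0$ and $\|P(t)-P^*\|_\infty\le e^{-\alpha_0t}$.
3. Every solution of the closed loop (4) satisfies
$$
\mathcal F^\beta(t)-\mathcal F^*\le e^{-\alpha_0t}E_0+\frac{\Gamma}{\sqrt q},\qquad
\Gamma=\sqrt{2N}+\frac{\Delta+\sqrt{E_0/\underline m}}{\underline m}.
$$

After an $\varepsilon$-warm start, $E_0\le\Delta^2+\varepsilon$ by Lemma 1. Thus, for large enough $q$, the trajectory time needed for a given accuracy does not depend on $N$ or $M$. The theorem makes no claim about the cost of numerical integration.

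*Proof. Part 1.* Let $(P^*,y^*)$ be a global minimizer and put $m_j^*=m_j(P^*)$. At a feasible $(P,y)$ with $P$ positive, consider the direction
$$
\hat v=P^*-P,\qquad \hat u_j=\frac{m_j^*}{m_j}(y_j^*-y_j).
$$
Write $\mathrm{KL}=\sum_{i,j}p_ip^*_{j|i}\log(p^*_{j|i}/p_{j|i})$. Direct differentiation gives
$$
\langle\nabla_P\mathcal F^\beta,\hat v\rangle=\mathcal F^\beta(P^*,y)-\mathcal F^\beta(P,y)-\mathrm{KL}/\beta,\qquad
\nabla_{y_j}\mathcal F^\beta=2m_j(y_j-\bar y_j).
$$
By (2), the derivative along $(\hat v,\hat u)$ therefore equals
$$
\mathcal F^*-\mathcal F^\beta-\frac{\mathrm{KL}}\beta+\sum_jm_j^*\left(\|y_j^*-\bar y_j\|^2-\|y_j-\bar y_j\|^2\right).
$$

Let $\mathrm{TV}_j$ be the total variation distance between the conditional laws of $i$ given $j$ under the two plans. Then $\|y_j^*-\bar y_j\|\le\Delta\,\mathrm{TV}_j$. The chain rule for relative entropy and Pinsker's inequality give $\mathrm{KL}\ge2\sum_jm_j^*\mathrm{TV}_j^2$, strictly unless $P=P^*$. Since $\beta\Delta^2\le2$,
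$$
\langle\nabla\mathcal F^\beta,(\hat v,\hat u)\rangle\le-(\mathcal F^\beta-\mathcal F^*), \tag{5}
$$
again strictly unless $P=P^*$. At a KKT point the left side is nonnegative, so $P=P^*$ and $y=y^*$.

*Part 2.* Every barrier is concave, so $\langle\nabla\psi,\hat v\rangle\ge\psi(P^*)-\psi(P)\ge-\psi(P)$. The control $\alpha_0(\hat v,\hat u)$ is therefore safe. It gives $P(t)-P^*=e^{-\alpha_0t}(P(0)-P^*)$, and (5) gives the remaining claims.

*Part 3.* The barriers $\xi$ keep the plan positive. Comparing the optimum of (4) with $(0,0,\mu\tilde{\mathcal F})$ shows that $\dot{\mathcal F}^\beta\le0$. By (2), it follows that $\|y_j-\bar y_j\|\le\sqrt{E_0/\underline m}$, and hence $\|(\hat v,\hat u)\|\le\Gamma$.

By (5) and Part 2, the control $\alpha_0(\hat v,\hat u)$ is feasible in (4) with slack $\hat s=\mu\tilde{\mathcal F}-\alpha_0(\mathcal F^\beta-\mathcal F^*)\ge0$. The optimal slack is thus at most $\hat s+\alpha_0\Gamma/\sqrt q$, and
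$$
\dot{\mathcal F}^\beta\le-\alpha_0(\mathcal F^\beta-\mathcal F^*)+\alpha_0\Gamma/\sqrt q .
$$
Integration completes the proof. ∎

## IV. A Lower Bound for Every Safe Descent Controller

Rescaling space by $1/\Delta$ replaces $\beta$ by $\beta\Delta^2$, so from now on we take $\Delta=1$. The following theorem is the main result.

**Theorem 2.** For every $\beta>2$ there is $\varepsilon_\beta>0$ such that, for every $n\ge3$, some instance satisfying Assumption 1, with
$$
x_i\in\{0,1\},\qquad N=25n+15,\qquad M=23n+14,
$$
and some tolerance $\varepsilon>0$ have the following properties.

1. Every KKT point of $\mathrm P_{\rm constr}(\beta)$ has free energy at most $\mathcal F^*+2^{-n}$.
2. Consider any annealed descent to $\beta$ with an $\varepsilon$-warm start. If it ends with free energy at most $\mathcal F^*+\varepsilon_\beta$, or with a plan within $\ell_\infty$-distance $1/2$ of a KKT plan, then it makes at least $2^{n-1}$ handovers.
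3. If that path is also safe, its duration is at least $2^{n-1}/\alpha_\xi$.

The numbers $\varepsilon,p_i,c_{ij},L_j,C_j,C_j-L_j$ and their reciprocals are at most $2^{O_\beta(n)}$.

The idea is as follows. When $\beta>2$, a facility that serves both locations can contribute negative curvature to the free energy. The capacity constraints let us connect such elements into any network (Section IV-A). We build a network whose low-energy states follow the $n$th iterate of the tent map. A much heavier element releases a constant amount of free energy, but only after a large part of this valley has been traversed (Section IV-B).

### A. Embedding Circulation Problems

Take a directed graph $(V,E)$ with $k$ arcs and no loops or isolated vertices. Given bounds $l_e\le0\le r_e$ with $l_e<r_e$, let $Z$ be the set of circulations with $l_e\le z_e\le r_e$. Consider the possibly nonconvex cost
$$
Q(z)=\sum_e(g_ez_e^2+h_ez_e).
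$$
Choose any $B_e\ge\max\{1,|g_e|,|h_e|\}$, any $U_e\ge\max\{1,|l_e|,r_e\}$, and any $\delta\in(0,1]$.

**Lemma 2.** For each $\beta>2$ there is a constant $\kappa\ge1$ such that all such data can be embedded as follows. There is an instance satisfying Assumption 1, with $x_i\in\{0,1\}$, $N=5k$ and $M=|V|+4k$. It comes with a feasible point $(P^0,y^0)$, a map $z:\mathcal P\to Z$, a scale $W$, and smooth functions $R_e$ on $[l_e,r_e]$, where
$$
\sum_eB_eU_e^2\le W\le\kappa\sum_eB_eU_e^2,\qquad
R_e(0)=0,\qquad |R_e'(z)|\le\frac{B_e(1+|z|)^3}{100U_e^2}. \tag{6}
$$
Put
$$
\tilde Q(z)=Q(z)+\sum_eR_e(z_e),\qquad
\mathcal E=\beta W\big(\mathcal F^\beta-\mathcal F^\beta(P^0,y^0)\big),\qquad
\Lambda=\kappa\max_eB_e.
$$
Writing $z=z(P)$, we have:

**(a)** Each arc $e$ has an *indicator* demand point $i$ and two facilities $j^\pm$ such that, for all $P\in\mathcal P$,
$$
|l_e+(r_e-l_e)p_{j^+|i}-z_e|\le\delta,\qquad p_{j^+|i}+p_{j^-|i}\ge1-\delta .
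$$

**(b)** $|\mathcal E(P,\bar y(P))-\tilde Q(z)|\le\delta$ for all $P\in\mathcal P$, and $|\min\mathcal E-\min_Z\tilde Q|\le\delta$.

**(c)** At a KKT point, $\tilde Q(z)\le\tilde Q(z')+\Lambda\|z'-z\|^2+\delta$ for all $z'\in Z$.

**(d)** Along an annealed descent to $\beta$ with a $\delta/(4\beta W)$-warm start, $\tilde Q(z)\le\delta$ at all times, and $\tilde Q(z)+2\|z\|^2\le\delta$ at time zero.

For fixed $\beta$, the numbers $p_i,c_{ij},L_j,C_j,C_j-L_j$ and their reciprocals are polynomially bounded in $k$, $1/\delta$ and $\max_e\{B_e,U_e,1/(r_e-l_e)\}$. For rational $\beta$ and rational data, the construction takes polynomial time.

The proof is in the Appendix. The map $z(\cdot)$ need not be continuous, so all continuity arguments below use the indicator probabilities.

### B. A Cascade of Rectifiers with a Trigger

The variables are
$$
X_0\in[-1,1],\qquad X_1,\dots,X_n\in[-1,1.1],\qquad a_i,\bar a_i,b_i,\bar b_i\in[0,2],\qquad Y\in[0,U],
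$$
where $U$ is chosen below. They are subject to
$$
a_i-\bar a_i=X_{i-1}=\bar b_i-b_i,\qquad X_i=2(a_i+b_i)-1,\qquad 1\le i\le n. \tag{7}
$$
With $\gamma=10^{-n-6}$, the cost is
$$
Q=\Pi+\gamma(X_0-1)+\Theta,\qquad
\Pi=\sum_{i=1}^n(a_i\bar a_i+b_i\bar b_i),\qquad
\Theta=Y\left(X_0+\tfrac12-Y\right).
$$
It vanishes at the *reference point* $X_i=a_i=\bar b_i=1$, $\bar a_i=b_i=Y=0$.

**The network.** Take vertices $S_i,S_i',G_i$ for $0\le i\le n$, identify $S_0=G_0$ and $S_n'=G_n$, and add a vertex $O$. Each arc carries the deviation of a quantity from its reference value, multiplied by a scale. In the table, $1\le i\le n$.

| Arc | Quantity | Scale |
|---|---|---|
| $S_0\to O$ | $X_0$ | $1$ |
| $O\to S_0'$ (heavy) | $X_0+Y$ | $1$ |
| $S_0'\to O$ (heavy) | $Y$ | $1$ |
| $S_i\to S_i'$ | $X_i$ | $2^{-i}$ |
| $S_{i-1}'\to S_i$ | $a_i$ | $2^{1-i}$ |
| $G_{i-1}\to S_i$ | $b_i$ | $2^{1-i}$ |
| $G_i\to S_{i-1}'$ | $\bar a_i$ | $2^{1-i}$ |
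| $G_i\to G_{i-1}$ | $\bar b_i$ | $2^{1-i}$ |

Each stage is a bridge rectifier. The arcs inherit the bounds of their quantities, and the flow on $O\to S_0'$ receives the redundant bounds $[-2,U]$. There are $3n+2$ vertices and $k=5n+3$ arcs.

Conservation at $O$ determines the flow on $O\to S_0'$. Conservation at $S_{i-1}'$ and $S_i$ gives the first and last equations of (7). Conservation at $G_{i-1}$ gives the middle one, by induction on $i$, using $\bar a_{i-1}+\bar b_{i-1}=a_{i-1}+b_{i-1}$ for $i\ge2$. Conservation at the last vertex is redundant. Thus $Z$ is exactly the feasible set of (7).

The cost is separable over the arcs. Indeed, with $z_0=X_0-1$,
$$
a_i\bar a_i+b_i\bar b_i=\tfrac12(a_i^2+\bar a_i^2+b_i^2+\bar b_i^2)-X_{i-1}^2,\qquad
\Theta=\tfrac12(z_0+Y)^2-\tfrac12z_0^2-\tfrac32Y^2+\tfrac32Y .
$$
We may therefore take $B_e=2$ on the two heavy arcs and $B_e=4^n$ on the others.

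**The parameters.** Put $\gamma_i=10^{-i}\gamma$ and
$$
\Lambda=\kappa4^n,\qquad \delta=\frac{\gamma_n^2}{100\Lambda k},\qquad U=\frac{4^nk^2}{\delta}.
$$
Apply Lemma 2 with $U_e=U$ on the heavy arcs and $U_e=2^nk/\delta$ on the others, and set $\varepsilon=\delta/(4\beta W)$. This is the instance of Theorem 2. It has the stated sizes, and
$$
4U^2\le W\le5\kappa U^2. \tag{8}
$$

The flows on the non-heavy arcs have magnitude at most $2$, so by (6) their remainders total at most $\delta$ in magnitude. The heavy flows have magnitude at most $Y+2$, so each heavy remainder satisfies
$$
|R_e'|\le\frac{(3+Y)^3}{50U^2}\le\frac3{U^2}+0.08Y.
$$
Let $R(X_0,Y)$ be the sum of the two heavy remainders. Integrating first in $X_0$ and then in $Y$, we obtain
$$
|\partial_{X_0}R|,\ |\partial_YR|\le\delta+Y/5,\qquad |R|\le\delta+Y^2/10. \tag{9}
$$
Define $\tilde\Theta=\Theta+R$ and $Q^\circ=\Pi+\gamma(X_0-1)+\tilde\Theta$. Then
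$$
|Q^\circ-\tilde Q|\le\delta,\qquad
\partial_{X_0}\tilde\Theta\ge-\delta,\qquad
\partial_Y\tilde\Theta\le-0.3\ \text{ when }X_0\le-0.9. \tag{10}
$$

**The valley.** Define the *leaks* $\nu_i=\min(a_i,\bar a_i)$ and $\bar\nu_i=\min(b_i,\bar b_i)$, and the tent map $\mathcal T(X)=2|X|-1$. Then
$$
X_i=\mathcal T(X_{i-1})+2(\nu_i+\bar\nu_i),\qquad
\Pi=\sum_i\left[\nu_i^2+\bar\nu_i^2+(\nu_i+\bar\nu_i)|X_{i-1}|\right]. \tag{11}
$$
Conversely, any $X_0\in[-1,1]$, $Y\in[0,U]$ and nonnegative leaks determine a solution of (7). It is feasible exactly when all $X_i\le1.1$, since the other bounds then follow.

**Lemma 3.** Let $z\in Z$ satisfy $X_0\ge-0.9$ or $Y\le U-1$. For every $0<\rho\le\gamma_n$ there is $z'\in Z$ with
$$
\|z'-z\|_\infty\le\rho,\qquad Q^\circ(z')\le Q^\circ(z)-\gamma_n\rho/2 .
$$

*Proof.* If $X_0<-0.9$, increase $Y$ by $\rho$ and use (10). Suppose now that $X_0\ge-0.9$. Let $i$ be the last index with $\max(\nu_i,\bar\nu_i)>\gamma_i$, or let $i=0$ if there is none. We change one of the coordinates $X_0,\nu_l,\bar\nu_l$, keep $Y$ fixed, and recompute the signals from (11).

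If $i\ge1$, decrease the larger leak of stage $i$ by $\rho$. The $i$th term of $\Pi$ falls by at least $\gamma_i\rho$. For $l\ge i$, the signal $X_l$ changes by at most $2^{l-i+1}\rho$. The later terms of $\Pi$ therefore rise by at most
$$
\sum_{l>i}2\gamma_l2^{l-i}\rho\le\gamma_i\rho/2.
$$

If $i=0$, decrease $X_0$ by $\rho$. The linear term falls by $\gamma\rho$. Each $X_l$ changes by at most $2^l\rho$, so $\Pi$ rises by at most $\gamma\rho/4$. By (10), $\tilde\Theta$ rises by at most $\delta\rho\le\gamma\rho/4$.

In both cases the cost falls as claimed, and the scales in the table give $\|z'-z\|_\infty\le\rho$.

It remains to check that the new signals $X_l'$ are at most $1.1$. Those with $l<i$ are unchanged, and $X_i'\le X_i$. If $X_i'>1$, induction gives $1<X_l'\le X_l$ for all $l\ge i$. If $X_i'\le1$, we use
$$
(X_l'-1)_+\le2(X_{l-1}'-1)_++4\gamma_l\qquad(l>i)
$$
to get $X_l'\le1+2^{n+2}\gamma<1.1$. ∎

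### C. Proof of Theorem 2

*Part 1.* Let $z$ correspond to a KKT plan. If Lemma 3 applied to $z$, then Lemma 2(c) and (10) would give
$$
\gamma_n\rho/2\le\Lambda k\rho^2+3\delta .
$$
For $\rho=\gamma_n/(4\Lambda k)$ this reads $\gamma_n^2/(16\Lambda k)\le3\delta$, which is false. Hence
$$
X_0<-0.9\quad\text{and}\quad Y>U-1\qquad\text{at every KKT point.} \tag{12}
$$

Both partial derivatives of $\tilde\Theta$ are bounded in magnitude by $3U$, and $\tilde\Theta(-1,\cdot)$ is decreasing. So $\tilde\Theta\ge\tilde\Theta(-1,U)-6U$ everywhere, while $\tilde\Theta\le\tilde\Theta(-1,U)+3.3U$ under (12). Each term of $\Pi$ lies in $[0,1.05^2]$, so the rest of $Q^\circ$ varies by at most $2n$ on $Z$.

By Lemma 2(b), every KKT point thus has $\mathcal E\le\min\mathcal E+11U$. By (8), its free energy gap is at most $11/(8U)\le2^{-n}$.

*Part 2.* Start from the reference point and set $Y=U$. By (9), this point has $Q^\circ\le1.5U-0.9U^2+\delta$, so $\min\mathcal E\le-U^2/2-1$. Put $\varepsilon_\beta=1/(20\beta\kappa)$. By (8),
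$$
\mathcal E(P,y)\ge-1\quad\Longrightarrow\quad\mathcal F^\beta(P,y)\ge\mathcal F^*+2\varepsilon_\beta. \tag{13}
$$

Now take a path as in the statement. By Lemma 2(a), the indicator probabilities give continuous readings $\hat X_0(t),\hat Y(t),\hat X_n(t)$ of $X_0,Y,X_n$. Their errors are at most $\delta$, $\delta$ and $2^n\delta$, respectively.

We first locate the initial point. By (9),
$$
Q^\circ\ge-2\gamma-\delta-1.6Y^2-z_0^2/2.
$$
Lemma 2(d) then gives $0.4(Y^2+z_0^2)\le3\gamma$ at time zero. In particular, $\hat X_0(0)>3/4$ and $\hat Y(0)<0.1$.

Let $T_1$ be the first time at which $\hat X_0=-1/4$, or let $T_1=T$ if there is none. On $[0,T_1]$ we have $\tilde\Theta\ge Y(0.24-1.1Y)-\delta$, so Lemma 2(d) yields
$$
\Pi+Y(0.24-1.1Y)\le3\gamma. \tag{14}
$$
This excludes $\hat Y=0.1$. By continuity, $\hat Y<0.1$ throughout $[0,T_1]$. The second term of (14) is then nonnegative. Using Lemma 2(b) and (2), we conclude that on $[0,T_1]$,
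$$
\Pi\le3\gamma,\qquad Q^\circ\ge-3\gamma,\qquad\mathcal E\ge-1 .
$$

Neither terminal condition can hold on this interval. The first is excluded by (13). The second is excluded because the indicator probability $\hat Y/U$ is below $0.1$, whereas by (12) it exceeds $0.9$ at every KKT plan. Therefore $T_1<T$, and $\hat X_0$ crosses the whole interval $[-1/4,3/4]$ by time $T_1$.

During this crossing all leaks are at most $\sqrt{3\gamma}$. Since $\mathcal T$ is $2$-Lipschitz, (11) gives
$$
|\hat X_n-\mathcal T^n(\hat X_0)|\le2^n\left(2\delta+4\sqrt{3\gamma}\right)<0.01 .
$$
For integers $0\le r\le2^n$ we have $\mathcal T^n(-1+r2^{1-n})=(-1)^r$. Exactly $2^{n-1}+1$ of these grid points lie in $[-1/4,3/4]$, and $\hat X_0$ first reaches them in decreasing order.

At those times the indicator probability $p_{j^+|i}=(\hat X_n+1)/2.1$ is alternately above $0.9$ and below $0.005$. In the second case $p_{j^-|i}>0.9$ by Lemma 2(a). The path thus makes $2^{n-1}$ handovers.

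*Part 3.* During each handover, $p_{j^+|i}$ passes through $1/2$ and ends outside $[0.1,0.9]$. So $\xi(p_{j^+|i})$ falls from $1/4$ to below $0.09$. By (3), this takes time at least $\alpha_\xi^{-1}\log(25/9)>1/\alpha_\xi$. ∎

**Remark 1.** The proof uses neither the objective of (4) nor any bound on the control. It covers all $q$ and $\mu$, and all metrics on the control space. For a nonlinear barrier condition $\dot\xi\ge-\alpha(\xi)$ with $\alpha$ of class $\mathcal K$, each handover still takes time at least $0.16/\alpha(1/4)$.

**Remark 2.** Part 2 does not use the barriers. It therefore applies to the safe gradient flow [5] and to projected gradient flow. It also applies to exact alternating minimization in $P$ and $y$, because convexity in each block makes the polygon through the iterates a descent path. Under the same start and end conditions, that method needs at least $2^{n-1}$ assignment updates.

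## V. Hardness of the Optimal Value

The same embedding limits all polynomial-time algorithms, including those that leave the feasible set or move uphill.

**Theorem 3.** For every rational $\beta>2$ there is $\varepsilon_\beta'>0$ such that approximating $\mathcal F^*$ within additive error $\varepsilon_\beta'$ is NP-hard. This holds for instances satisfying Assumption 1 with $x_i\in\{0,1\}$, whose weights, consumption coefficients and capacities, and their reciprocals, are polynomially bounded.

*Proof.* For some rational $c\in(0,1)$, it is NP-hard to estimate the independence number of an $n$-vertex cubic graph within $cn$. This follows from the constant-factor gap in [11], since the independence number is at least $n/4$.

Build a network with a root $o$ and one node for each vertex $v$ and each edge $f$ of the graph. Each arc $o\to v$ has range $[0,3]$ and cost $z(3-z)-z/3$. Each arc $v\to f$ with $v\in f$, and each arc $f\to o$, has range $[0,1]$ and cost zero.

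The cost is concave and $Z$ is an integral polytope, so the minimum is attained at an integral circulation. Flows $0,1,2,3$ on $o\to v$ cost $0,5/3,4/3,-1$, respectively. The vertices that receive flow $3$ form an independent set, and every independent set can be realized with zero flow at the other vertices. Hence $-\min Q$ is the independence number.

Apply Lemma 2 with $B_e=3$, $\delta=c/4$, and $U_e$ a large enough constant. There are $11n/2$ arcs, so (6) and part (b) give $|\min\mathcal E-\min Q|\le cn/2$ and $W=O_\beta(n)$. The reference value $\mathcal F^\beta(P^0,y^0)$ can be computed to any fixed accuracy in polynomial time. An estimate of $\mathcal F^*$ with a small enough constant error therefore determines the independence number within $cn$. ∎

## VI. Conclusion and Future Works

The range $\beta\Delta^2\le2$ is the largest in which safe descent of the capacitated free energy, with fixed barrier gains, has a subexponential worst-case time. Within it, the controller of [1] with a large slack penalty already achieves a size-independent time. Beyond it, no redesign that retains descent and the barrier inequalities avoids exponential time, whatever schedule leads to $\beta$.

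Two restrictions of Theorem 2 remain open. The instance is tuned to $\beta$. This defeats any schedule fixed in advance that starts at high temperature and solves a stage beyond the threshold, but it says nothing about a randomly perturbed target temperature. The construction also relies on heterogeneous consumption, and we do not know whether a similar bound holds when $c_{ij}\equiv1$.

## VII. Appendix: Proof of Lemma 2

### A. Construction

Put $K=\max\{1,2/(\beta-2)\}$ and $\theta=\beta-2-1/K>0$. Fix a rational $\eta>0$, depending only on $\beta$, with $(6/\theta+3)\eta^2\le1/100$ and $\theta\eta^2\le1$. For each arc define
$$
\eta_e=\frac\eta{U_e},\qquad\lambda_e=\frac{2B_e}\theta,\qquad w=\frac{\lambda_e}{\eta_e^2},\qquad w'=\frac{g_e+2B_e}{\eta_e^2},
$$
and for $z_e\in[l_e,r_e]$ define
$$
s=\eta_ez_e,\qquad s'=\eta_e\left(z_e+\frac{h_e}{2g_e+4B_e}\right),\qquad \pi=\frac{z_e-l_e}{r_e-l_e}.
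$$
Then $w,w'\ge2$ and $|s|,|s'|\le\eta_e(1+|z_e|)\le1/2$. Put $\delta_0=\delta/4$ and $\omega=\delta_0/k$.

Subdivide each arc into five consecutive arcs. The vertices of the resulting graph are the facilities, and its arcs are the demand points. For $z\in Z$, each demand point divides its mass between its tail and its head as follows.

| Position | Location | Mass at tail | Mass at head | Size $\sigma_i$ |
|---|---|---|---|---|
| 1 | 0 | $w(K-s)$ | $w(1+s)$ | $(K+1)/\eta_e$ |
| 2 | 1 | $w(1-s)$ | $w(1+s)$ | $2/\eta_e$ |
| 3 | 0 | $w(1-s)$ | $w(K+s)$ | $(K+1)/\eta_e$ |
| 4 (indicator) | 0 | $\omega(1-\pi)$ | $\omega\pi$ | $r_e-l_e$ |
| 5 | 0 | $w'(1-s')$ | $w'(1+s')$ | $2/\eta_e$ |

The mass of each demand point is independent of $z$. Let $W$ be the total mass, and let $p_i$ be the mass of $i$ divided by $W$. The table defines a plan $P^z$, with centroids $y^z$. The bounds on $W$ in (6) hold for a suitable $\kappa=\kappa(\beta)$, which we take to be at least $2\beta/\theta$.

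Set $c_{ij}=\sigma_i/p_i$ if $j$ is an endpoint of $i$, and $c_{ij}=2\sigma_i/p_i$ otherwise. The sizes are chosen so that, relative to $P^0$, each demand point on arc $e$ moves load $z_e$ from its tail to its head. All plans $P^z$ therefore have the same loads $\ell_j$. In each of them, every facility has mass at least $1$ and load at least $2$. Put
$$
\zeta=\left(\frac{\delta_0}{4\beta MW}\right)^2,\qquad
\tau=\frac{\zeta\min\{1,\min_i\sigma_i\}}{3M},\qquad
L_j=\ell_j-\tau,\qquad C_j=\ell_j+\tau .
$$
Mixing $P^0$ with a small amount of the uniform plan verifies Assumption 1. The claims about sizes and running time follow from these formulas.

### B. Free Energy of the Plans $P^z$

On each arc, only the two endpoints of demand point 2 serve both locations. Each has mass $2w$, and their centroids are $(1\mp s)/2$. Together they contribute $w(1-s^2)$ to $W\mathcal D$. By (2),
$$
W\big(\mathcal D(P^z,y^{z'})-\mathcal D(P^0,y^0)\big)=\sum_e\lambda_e\left[(z_e-z_e')^2-z_e^2\right]. \tag{15}
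$$

Let $\varphi(s)=(1+s)\log(1+s)+(1-s)\log(1-s)$. Up to a constant, demand points 1, 2, 3 and 5 contribute
$$
2w\varphi(s)+wK\varphi(s/K)+w'\varphi(s')
$$
to $-W\mathcal H$. Replacing $\varphi$ by the square function gives, again up to a constant,
$$
(2+1/K)\lambda_ez_e^2+(g_e+2B_e)z_e^2+h_ez_e=\beta\lambda_ez_e^2+g_ez_e^2+h_ez_e .
$$
Let $R_e$ be the error of this replacement, normalized so that $R_e(0)=0$. For $|s|\le1/2$ we have $|\varphi'(s)-2s|=|2\operatorname{artanh}s-2s|\le|s|^3$. Hence
$$
|R_e'(z_e)|\le(3w+w')\eta_e^4(1+|z_e|)^3,
$$
which gives (6).

The indicators together contribute between $0$ and $\delta_0$ to $W\mathcal H$. For $0<\beta'\le\beta$, define $\mathcal E_{\beta'}=\beta'W(\mathcal F^{\beta'}-\mathcal F^{\beta'}(P^0,y^0))$. We have shown that
$$
\left|\mathcal E_{\beta'}(P^z,y^{z'})-\tilde Q(z)-\sum_e\lambda_e\left[(\beta-\beta')z_e^2+\beta'(z_e-z_e')^2\right]\right|\le\delta_0. \tag{16}
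$$

### C. Arbitrary Feasible Plans

Let $P\in\mathcal P$. Let $o_i$ be the probability that $i$ is assigned away from its endpoints, and put $\Sigma=\sum_i\sigma_io_i$. The total load is $\sum_j\ell_j+\Sigma$, so $\Sigma\le M\tau$.

Move each of these stray probabilities to the tail of $i$. The resulting loads differ from $(\ell_j)$ by at most $M\tau+3\Sigma\le4M\tau$ in $\ell_1$-norm. These differences are the net inflows of the flow
$$
f_i=\sigma_i\big(p_{\mathrm{head}(i)|i}-p^0_{\mathrm{head}(i)|i}\big)
$$
on the subdivided graph.

By flow decomposition [12], $f$ is a sum of cycle flows and path flows that agree with it in sign on every arc, and the path values sum to the total positive net inflow. Delete the path flows. What remains is a circulation that lies between $0$ and $f$ on every arc and differs from $f$ by at most $2M\tau$.

This circulation is constant along each subdivided arc, and we define $z_e(P)$ to be that constant. At an indicator, $f_i\in[l_e,r_e]$, so $z=z(P)\in Z$. These estimates prove (a), and they also give
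$$
\|P-P^z\|_\infty\le3M\tau/\min_i\sigma_i\le\zeta. \tag{17}
$$

### D. Proofs of (b), (c) and (d)

For $a,b\in[0,1]$ we have $|a\log a-b\log b|\le2\sqrt{|a-b|}$, since $|1+\log t|\le t^{-1/2}$ on $(0,1]$. For $y\in[0,1]^M$, (17) therefore gives
$$
|\mathcal E_{\beta'}(P,y)-\mathcal E_{\beta'}(P^z,y)|\le WM(\beta+2)\sqrt\zeta\le\delta_0 .
$$
Both functions of $y$ attain their minima in $[0,1]^M$. Minimizing and using (16), we obtain
$$
\left|\mathcal E_{\beta'}(P,\bar y(P))-\tilde Q(z)-(\beta-\beta')\sum_e\lambda_ez_e^2\right|\le2\delta_0. \tag{18}
$$
Part (b) follows from (16) and (18) with $\beta'=\beta$.

For (c), compare $P$ with $P^z$. The unnormalized mass and first moment of each facility differ by at most $W\zeta$. Its mass under $P^z$ is at least $1$, so $|\bar y_j(P)-y_j^z|\le2W\zeta$. Replacing $\bar y(P)$ by $y^z$ thus changes $\mathcal E$, at any plan, by at most $4\beta W^2\zeta\le\delta_0$. At a KKT point, (16) and (18) now give
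$$
\tilde Q(z)-2\delta_0\le\mathcal E(P,\bar y(P))\le\mathcal E(P^{z'},\bar y(P))\le\tilde Q(z')+\Lambda\|z'-z\|^2+2\delta_0 .
$$

For (d), apply (17) and (15) to the maximum entropy plan $\hat P$. They give $\mathcal D(\hat P,\hat y)\le\mathcal D(P^0,y^0)+M\zeta$. Since $\mathcal H(\hat P)\ge\mathcal H(P^0)$, it follows that $\mathcal E(\hat P,\hat y)\le\delta_0$. By Lemma 1, $\mathcal E\le2\delta_0$ along the path, and then (2) and (18) give $\tilde Q(z)\le\delta$.

At time zero, comparison with $(P^0,y^0)$ gives $\mathcal E_{\beta_0}\le\delta_0$. Since $\beta_0\le2$, we have $(\beta-\beta_0)\lambda_e\ge\theta\lambda_e\ge2$. Hence (2) and (18) give $\tilde Q(z)+2\|z\|^2\le\delta$. ∎
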